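# Convex Hull Formulations for Discrete-Time Scheduling with Changeovers: Network Flows Are Nearly Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-dependent changeovers among $n$ tasks over $T$ periods can be modeled exactly by a network flow formulation with about $n^2T$ inequalities. We ask whether a much smaller linear formulation, with any additional variables, can be equally tight. We consider one unit on which tasks may be repeated freely. For changeover times alone, we construct instances that satisfy the standard assumptions and require $\Omega(n^2T/\log n)$ inequalities in every linear formulation of the convex hull. These instances have data and horizons exponential in $n^2$. When changeovers also have costs, we obtain $\Omega(n^2T)$ with data and horizons polynomial in $n$. If a task may in addition have a changeover with itself, the worst-case size on such horizons is $n^2T\pm O(nT)$, so even the leading constant of the flow formulation is optimal.

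**Keywords:** Scheduling; integer programming; formulation tightness; extended formulations.

## 1. Introduction

Discrete-time mixed-integer programming (MIP) models treat sequence-dependent changeovers in one of two ways. The first keeps only the task start variables and forbids starts that are too close together (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997; Avella et al., 2017). The second adds a variable for every pair of tasks and every period, and represents a schedule as a path in a network (Karmarkar and Schrage, 1985; Wolsey, 1997; Gicquel et al., 2009; Pessoa et al., 2010). With $n$ tasks and $T$ periods, the first approach can need as few as $O(nT)$ constraints. The second describes the convex hull of the schedules of a unit, but it is larger by a factor of order $n$.

Velez et al. (2017) studied the first approach systematically. They proposed five formulations, ranked them by tightness, and proved that one consists of facets of the convex hull. Their experiments showed that the benefit of a tighter formulation is often lost to its size. This raises the question of whether the conflict between size and tightness can be avoided. The goal of this paper is to determine how large a formulation of the convex hull must be.

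The tools for such questions go back to Yannakakis (1991); see also Fiorini et al. (2013). Exponential lower bounds are known for makespan problems on parallel machines (Tiwary et al., 2019), and there are bounds that apply only to flow-based formulations (Fiorini and Pashkovich, 2015). Closest to our work, Aprile et al. (2017) proved an $\Omega(m\log m)$ bound for stable set polytopes of certain bipartite graphs with $m$ nodes. Pelleriti and Pokutta (2026) applied the same weighting method to spanning trees. For the changeover hull, we know of no published lower bound beyond its dimension, $nT$.

We show that the conflict cannot be avoided in the worst case.

1. In the single-unit setting of Velez et al. (2017), with unrestricted repetition of tasks, some instances require $n^2T/(6000\log_2 n)$ inequalities for every $T\ge 2^{n^2/2+3}$ (Theorem 1). Thus no general convex hull formulation improves on network flows by more than a logarithmic factor.
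2. With changeover costs, the logarithm disappears and $T\ge 3n^{12}$ suffices. If self-changeovers are allowed, the bound matches the flow formulation up to $O(nT)$ (Theorem 2).

Both results allow arbitrary additional variables, equations and real coefficients.

Section 2 defines the problem and recalls the flow formulation and the lower bound method. Section 3 treats changeover times, and Section 4 adds costs. Section 5 discusses consequences and limitations. Sets are written in bold and instance data in Greek letters. Since there is only one unit, both $i$ and $j$ index tasks.

## 2. Background

### 2.1. Single Unit

There are $n$ tasks $i\in\mathbf I$, with integer processing times $\tau_i\ge1$ and integer changeover times $\sigma_{ij}\ge0$. A *run* $(i,t)$ is a start of task $i$ at time $t\in\{0,\dots,T-1\}$. A *schedule* is a possibly empty sequence of runs $(i_1,t_1),\dots,(i_m,t_m)$ with

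$$t_{k+1}\ge t_k+\tau_{i_k}+\sigma_{i_ki_{k+1}}\qquad\forall k<m. \tag{1}$$

We set $X_{it}=1$ if the schedule contains $(i,t)$, and $X_{it}=0$ otherwise. Let $\mathbf P$ be the convex hull of these vectors.

When changeovers have costs $\gamma_{ij}\ge0$, the cost of a schedule is $\sum_{k<m}\gamma_{i_ki_{k+1}}$. Let $\mathbf P^C$ be the convex hull of all $(X,Z)$ such that $X$ is a schedule and $Z$ is at least its cost.

A *formulation* is a system of linear equations and inequalities in the original variables and any number of additional real variables. For a MIP model, this means its LP-relaxation. Its *size* is the number of inequalities, including variable bounds. It is a *convex hull formulation* if its projection onto the original variables is $\mathbf P$, or $\mathbf P^C$ when there are costs.

### 2.2. Assumptions and Literature Formulations

**Assumptions.** Velez et al. (2017) work under the following conditions.

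**Assumption 1.** $\sigma_{ij}<\min\{\tau_i,\tau_j\}$ for all $i,j$.

**Assumption 2.** $\sigma_{ij'}<\sigma_{ij}+\tau_j+\sigma_{jj'}$ for all $i,j,j'$.

**Assumption 3.** $\sigma_{ii}=0$ for all $i$. With costs, we also require $\gamma_{ii}=0$.

Under Assumption 2, condition (1) extends to runs that are not consecutive. Hence $\mathbf P$ is the single-unit polytope whose facets are studied in Theorem 1 of Velez et al. (2017).

**Formulations.** Under Assumptions 1–3, their constraints (K), (SI), (SII), (SIIT) and (SIII) have size $O(nT)$. The flow formulation can be written as follows.

**Constraints (F).** Variable $Y_{ijt}$ indicates that run $(i,t)$ is followed by a run of $j$. It is defined when $t+\tau_i+\sigma_{ij}<T$. Variable $V_{it}$ indicates that $(i,t)$ is the last run. Variable $W_{it}$ indicates that the unit, set up for $i$, is waiting as time $t$ is reached. Variables with time indices outside $\{0,\dots,T-1\}$ are omitted.

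$$W_{it}+\sum_j Y_{j,i,t-\tau_j-\sigma_{ji}}=X_{it}+W_{i,t+1},\qquad X_{it}=V_{it}+\sum_jY_{ijt}\qquad\forall i,t \tag{2}$$

$$\sum_iW_{i0}\le1,\qquad V,W,Y\ge0,\qquad Z\ge\sum_{i,j,t}\gamma_{ij}Y_{ijt} \tag{3}$$

The last inequality is dropped when there are no costs. The next fact is standard.

**Proposition 1:** (F) is a convex hull formulation of size at most $(n^2+2n)T+2$.

**Proof:** The constraints describe a flow of value at most one in an acyclic network. Its source-to-sink paths are the nonempty schedules, with the correct costs. Every such flow is a convex combination of paths and the zero flow. ■

### 2.3. Lower Bounds on Size

Fix a formulation, a finite list of points of its projection, and a finite list of inequalities valid for its projection. Assume that each listed inequality holds with equality somewhere on the projection.

A (point, inequality) pair is *slack* if the inequality is strict at the point. A *rectangle* is the product of a set of listed points and a set of listed inequalities in which every pair is slack. We use the weighted form of the covering bound of Yannakakis (1991). Its proof is recalled in Appendix 1.

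**Proposition 2:** Give the slack pairs nonnegative weights with total $\Omega$. If every rectangle has weight at most $\omega$, then the formulation has size at least $\Omega/\omega$.

## 3. Changeover Times

We associate a family of valid inequalities with each of about $n^2T$ changeovers, up to a constant factor. We then show that a rectangle can serve only a few of these families. Changeovers that share a task will be distinguished by their lengths, and the others by a random pattern of long changeovers.

### 3.1. Instances

Let $n\ge4$ and $h=\lfloor n/2\rfloor$. Choose disjoint sets $\mathbf I^A,\mathbf I^B$ of $h$ tasks each, and let $\mathbf E\subseteq\mathbf I^A\times\mathbf I^B$.

Two pairs $(i,j),(i',j')\in\mathbf E$ are *separated* if neither $(i,j')$ nor $(i',j)$ belongs to $\mathbf E$. A *connected matching* is a subset of $\mathbf E$ in which no two pairs share a task and no two pairs are separated. A random choice gives the following (proof in Appendix 2).

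**Proposition 3:** There is a set $\mathbf E$ with $|\mathbf E|\ge h^2/2$ in which every connected matching has at most $\mu=10\log_2n$ pairs.

Fix this set and number its pairs $1,\dots,|\mathbf E|$ in any order. With $\lambda=4^{h^2}$, define

$$\tau_i=3\lambda\quad\forall i,\qquad
\sigma_{ij}=\begin{cases}4^r,&(i,j)\text{ is pair number }r\text{ of }\mathbf E,\\ \lambda,&(i,j)\in(\mathbf I^A\times\mathbf I^B)\setminus\mathbf E,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

Since $0\le\sigma_{ij}\le\lambda$ and $\sigma_{ii}=0$, Assumptions 1–3 hold.

### 3.2. Valid Inequalities

Divide the horizon into $q=\lfloor T/(8\lambda)\rfloor$ blocks of length $8\lambda$, indexed by $k=0,\dots,q-1$. Write $X^k_{it}=X_{i,8\lambda k+t}$. Fix a task $i_0\in\mathbf I^A$, and call the run $(i_0,8\lambda k+2\lambda)$ the *filler* of block $k$.

Consider integer thresholds $\alpha_i$ and $\beta_j$ with

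$$\beta_j\le\alpha_i+\sigma_{ij}\qquad\forall i\in\mathbf I^A,\ j\in\mathbf I^B. \tag{5}$$

For block $k$, they define the inequality

$$X^k_{i_0,2\lambda}+\sum_{i\in\mathbf I^A}\ \sum_{\substack{0\le t<\lambda\\ t\ge\alpha_i}}X^k_{it}+\sum_{j\in\mathbf I^B}\ \sum_{\substack{0\le t'<2\lambda\\ t'<\beta_j}}X^k_{j,3\lambda+t'}\le1. \tag{6}$$

**Proposition 4:** If (5) holds, then (6) is valid for $\mathbf P$ and is tight at some schedule.

**Proof:** Two runs from the same double sum start less than $3\lambda$ apart, so they overlap. The same is true of the filler and any other run in (6).

Now take one run from each double sum. The second starts later than the first by

$$3\lambda+t'-t\le3\lambda+\beta_j-1-\alpha_i<\tau_i+\sigma_{ij}.$$

These two runs are therefore incompatible as well. The schedule consisting of the filler alone gives equality. ■

A *transition* is a triple $e=(i,j,t)$ with $(i,j)\in\mathbf E$ and $0\le t<\lambda$. We write $\sigma_e=\sigma_{ij}$. Let $S(k,e)$ consist of the two runs

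$$(i,\ 8\lambda k+t),\qquad(j,\ 8\lambda k+3\lambda+t+\sigma_e),$$

together with the fillers of all blocks other than $k$.

This is a schedule. The two displayed runs satisfy (1) with equality, every run ends within its block, and changeovers into tasks of $\mathbf I^A$ take no time.

Schedule $S(k,e)$ is tight for every inequality (6) of another block, because it contains the filler of that block. For an inequality (6) of block $k$, it is slack exactly when

$$t<\alpha_i\quad\text{and}\quad t+\sigma_e\ge\beta_j. \tag{7}$$

When (7) holds, we say that the thresholds *miss* $e$.

The fillers make the contributions of different blocks add up. Formulation size is not additive over products in general (Liu, 2026), and the filler plays the role of the apex in the additivity result for pyramids of Tiwary et al. (2017).

### 3.3. Choice of Thresholds

For a transition $e=(i,j,t)$, let

$$\mathbf C_e=\{\theta\in\mathbb Z:\ t+\sigma_e/4<\theta\le t+3\sigma_e/4\}.$$

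This set has $\sigma_e/2$ elements. For each $\theta\in\mathbf C_e$, define the thresholds of $(e,\theta)$ by

$$\begin{aligned}\alpha_i&=t+1,&\qquad\alpha_{i'}&=\max\{t+\sigma_e-\sigma_{i'j},\ \theta\}&&\forall i'\ne i,\\ \beta_j&=t+\sigma_e,&\qquad\beta_{j'}&=\min\{t+1+\sigma_{ij'},\ \theta\}&&\forall j'\ne j.\end{aligned} \tag{8}$$

They satisfy (5), because for $i'\ne i$ and $j'\ne j$,

$$\beta_j<\alpha_i+\sigma_{ij},\qquad\beta_j\le\alpha_{i'}+\sigma_{i'j},\qquad\beta_{j'}\le\alpha_i+\sigma_{ij'},\qquad\beta_{j'}\le\theta\le\alpha_{i'}.$$

By (7), $(e,\theta)$ misses $e$. The next two propositions limit the other transitions that it can miss.

**Proposition 5:** Let $e=(i,j,t)$ and $e'=(i',j',t')$ be different transitions. If $(e,\theta)$ misses $e'$ and $(e',\theta')$ misses $e$, then $i\ne i'$ and $j\ne j'$.

**Proof:** By symmetry, assume $\sigma_{e'}\le\sigma_e$. If the task pairs differ, then (4) gives $\sigma_{e'}\le\sigma_e/4$.

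Suppose $i=i'$. Condition (7), applied in both directions, gives $t'<t+1$ and $t<t'+1$. Thus $t=t'$, and so $j\ne j'$. Then $t+1+\sigma_{e'}\le\theta$, and (8) yields

$$\beta_{j'}=t+1+\sigma_{e'}>t'+\sigma_{e'}.$$

Hence $(e,\theta)$ does not miss $e'$, a contradiction.

Suppose $j=j'$ and $i\ne i'$. Condition (7), applied in both directions, gives $t'+\sigma_{e'}=t+\sigma_e$. Then

$$t'=t+\sigma_e-\sigma_{e'}\ge t+3\sigma_e/4\ge\theta,$$

so $\alpha_{i'}=t'$. Again $(e,\theta)$ does not miss $e'$. ■

**Proposition 6:** If the task pairs of $e$ and $e'$ are separated, then $(e,\theta)$ misses $e'$ for at most $\sigma_{e'}$ values of $\theta\in\mathbf C_e$.

**Proof:** Write $e=(i,j,t)$ and $e'=(i',j',t')$. Separation implies $i\ne i'$, $j\ne j'$ and $\sigma_{i'j}=\sigma_{ij'}=\lambda\ge\sigma_e$. By (8), $\alpha_{i'}=\beta_{j'}=\theta$. Condition (7) for $e'$ becomes $t'<\theta\le t'+\sigma_{e'}$. ■

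### 3.4. Lower Bound

**Theorem 1:** For every $n\ge4$, instance (4) has $n$ tasks and satisfies Assumptions 1–3. For every $T\ge2^{n^2/2+3}$, every convex hull formulation of its polytope $\mathbf P$ has size at least

$$\frac{n^2T}{6000\log_2n}.$$

**Proof:** We apply Proposition 2. The points are the schedules $S(k,e)$. The inequalities, indexed by $(k,e,\theta)$, are (6) for block $k$ with the thresholds of $(e,\theta)$.

Give weight $2/\sigma_e$ to the slack pair formed by $S(k,e)$ and inequality $(k,e,\theta)$. All other pairs have weight zero. Each $(k,e)$ contributes total weight one, so

$$\Omega=q\lambda|\mathbf E|.$$

Fix a rectangle. All its pairs of positive weight belong to one block $k$, since a schedule $S(k,e)$ is tight for the inequalities of other blocks. Let $e_1,\dots,e_m$ be the transitions that occur in these pairs, and let $\omega_l\le1$ be the total weight contributed by $e_l$.

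The rectangle contains all the points $S(k,e_1),\dots,S(k,e_m)$. Therefore, if it contains inequality $(k,e_l,\theta)$, then $(e_l,\theta)$ misses all of $e_1,\dots,e_m$. By Proposition 5, no two of these transitions share a task. Their changeover times are thus different powers of 4. We number them in increasing order, so that

$$\sigma_{e_{l-g}}\le4^{-g}\sigma_{e_l}\qquad\forall\, 1\le g<l. \tag{9}$$

Let $g_l$ be the largest $g\ge1$ such that the task pairs of $e_{l-g}$ and $e_l$ are separated. Set $g_l=0$ if there is no such $g$. If $g_l\ge1$, then Proposition 6 and (9) give

$$\omega_l\le\frac{2\sigma_{e_{l-g_l}}}{\sigma_{e_l}}\le2\cdot4^{-g_l}. \tag{10}$$

Next, fix $g\ge0$, and divide the indices $l$ with $g_l=g$ into residue classes modulo $g+1$. Two indices $l'<l$ in one class satisfy $l-l'>g_l$, so their task pairs are not separated. Each class is therefore a connected matching. By Proposition 3, at most $(g+1)\mu$ indices have $g_l=g$.

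Combining this count with (10), the weight of the rectangle is at most

$$\mu+\sum_{g\ge1}2(g+1)4^{-g}\mu=\frac{23}{9}\mu<3\mu.$$

Finally, $T\ge8\lambda$ gives $q\lambda\ge T/16$, and $n\ge4$ gives $h\ge2n/5$. By Proposition 2, the size is at least

$$\frac{q\lambda|\mathbf E|}{3\mu}\ge\frac{(T/16)(h^2/2)}{30\log_2n}\ge\frac{n^2T}{6000\log_2n}.\qquad■$$

## 4. Changeover Times and Costs

If fast changeovers are more expensive than slow ones, schedules without idle time can form a face of $\mathbf P^C$. We use such a face to obtain a sharper bound with polynomial data.

### 4.1. Instances

Let $n\ge12$ be divisible by 4, and let $\mathbf I=\{1,\dots,n\}$. In this section, $\lambda=2n^{10}$. The following is proved in Appendix 3.

**Proposition 7:** There are integers $\sigma_{ij}$, in $[1,\lambda]$ when $i+j$ is odd and in $[\lambda+1,2\lambda]$ when $i+j$ is even, such that

$$\sum_{l=1}^m(\sigma_{i_lj_l}-\sigma_{i_{l+1}j_l})\ne0 \tag{11}$$

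whenever $2\le m\le5$ and $i_l\ne i_{l+1}$, $j_l\ne j_{l+1}$ for all $l$. Indices are taken modulo $m$.

Set $\tau_i=\tau=n\lambda$ and $\gamma_{ij}=4\lambda-\sigma_{ij}$. We consider two instances, each with a sequence of task sets $\mathbf I_k$ used in the proof.

- **Instance (a).** The data are used as given, and $\mathbf I_k=\mathbf I$ for all $k$.
- **Instance (b).** We reset $\sigma_{ii}=\gamma_{ii}=0$. Set $\mathbf I_k$ is $\{1,\dots,n/2\}$ for even $k$ and its complement for odd $k$.

Both instances satisfy Assumptions 1 and 2, and (b) also satisfies Assumption 3. Let $\nu=|\mathbf I_k|$, so $\nu=n$ in (a) and $\nu=n/2$ in (b).

### 4.2. Schedules without Idle Time

Let $q=\lfloor T/(\tau+\lambda)\rfloor-2$. For $k=0,\dots,q$, *window* $k$ consists of the runs $(i,k(\tau+\lambda)+t)$ with $i\in\mathbf I_k$ and $0\le t<\tau$. We call $t$ the *offset* of the run.

A schedule has at most one run in each window. Consider the face of $\mathbf P^C$ on which each window has exactly one run and there are no other runs. Let the run in window $k$ have task $i_k$ and offset $t_k$. Then (1) reads

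$$t_k-t_{k-1}\ge\sigma_{i_{k-1}i_k}-\lambda\qquad\forall k=1,\dots,q. \tag{12}$$

Adding these inequalities shows that, on this face,

$$Z\ge\sum_{k=1}^q(4\lambda-\sigma_{i_{k-1}i_k})\ge3\lambda q-(t_q-t_0). \tag{13}$$

Both $t_0$ and $t_q$ are linear in $X$. The equation $Z=3\lambda q-(t_q-t_0)$ therefore defines a smaller face $\mathbf F$. It is the convex hull of the schedules that satisfy all of (12) with equality, each paired with its cost. A convex hull formulation of $\mathbf P^C$ becomes a formulation of $\mathbf F$ of the same size when the defining equations are added.

These schedules are the paths through a layered network whose nodes are the runs in the windows. *Layer* $k$ has an arc from task $i$ at offset $t$ in window $k-1$ to task $j$ at offset $t+\sigma_{ij}-\lambda$ in window $k$, whenever both nodes exist.

**Proposition 8:** Each layer has at least $\nu^2(\tau-\lambda)$ arcs. As an undirected bipartite graph on two windows, it has minimum degree at least $\nu/2$ and no cycle of length at most 10.

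**Proof:** Each pair of tasks gives $\tau-|\sigma_{ij}-\lambda|\ge\tau-\lambda$ arcs.

Fix a node. By the parity condition in Proposition 7, half of the tasks in the other window require a change of offset in $[0,\lambda]$. The other half require a change in $[-\lambda,0]$. If the offset of the node is below $\lambda$, all changes of the first kind stay in $[0,\tau)$. Otherwise, all changes of the second kind do.

A node has at most one neighbor for each task. Hence a cycle of length $2m$ has a task sequence $i_1,j_1,\dots,i_m,j_m$ with $i_l\ne i_{l+1}$ and $j_l\ne j_{l+1}$. Its offset changes sum to zero, which contradicts (11) if $m\le5$. ■

### 4.3. Valid Inequalities

A set of nodes is *stable* if it contains no two adjacent nodes. An edge *avoids* a set if neither endpoint belongs to it. The next construction builds on one that Aprile et al. (2017, Theorem 4) gave for 3-regular graphs.

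**Proposition 9:** Consider a bipartite graph with sides $\mathbf U,\mathbf W$ and no cycle of length at most 10. For each edge $e$ there is a stable set $\mathbf S_e$ such that:

1. $e$ avoids $\mathbf S_e$;
2. if $e$ avoids $\mathbf S_f$ and $f$ avoids $\mathbf S_e$, then $e=f$;
3. at each node of $\mathbf W$, at most one edge avoids $\mathbf S_e$.

**Proof:** Fix a linear order on $\mathbf W$. For $e=(u,w)$, let $\mathbf B_e\subseteq\mathbf W$ consist of

- the neighbors $w_0$ of $u$ with $w_0<w$, and
- the ends $w_1$ of paths $u,w_0,u_0,w_1$ with $w_0<w$ and $w_0<w_1$.

Let $\mathbf S_e$ contain $\mathbf B_e$ and every node of $\mathbf U\setminus\{u\}$ with no neighbor in $\mathbf B_e$. This set is stable. There is no 4-cycle, so $w\notin\mathbf B_e$, which proves property 1.

For property 2, suppose that $e=(u,w)$ and $f=(u',w')$ are different and avoid each other's sets. If $u=u'$, we may assume $w'<w$. Then $w'\in\mathbf B_e$, a contradiction.

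Thus $u\ne u'$, and $u'$ has a neighbor in $\mathbf B_e$. This gives either a path $u,w_0,u'$ with $w_0<w$, or a path $u,w_0,u_0,w_1,u'$ with $w_0<w_1$. Exchanging $e$ and $f$ gives a similar path from $u'$ to $u$. The two paths must be reverses of each other, since otherwise they contain a cycle of length at most 8.

If their length is 4, we obtain both $w_0<w_1$ and $w_1<w_0$. If it is 2, we obtain $w_0<w$ and $w_0<w'$, so the path $u,w_0,u',w'$ puts $w'$ in $\mathbf B_e$. Both cases are impossible.

For property 3, suppose that two edges $(u',w')$ and $(u'',w')$ avoid $\mathbf S_e$. Each of $u',u''$ is joined to $u$ by a walk of length at most 4 whose $\mathbf W$-nodes lie in $\mathbf B_e$. Since $w'\notin\mathbf B_e$, these walks and the two edges contain a cycle of length at most 10. ■

Apply Proposition 9 to each layer $k$, with window $k-1$ as $\mathbf U$ and window $k$ as $\mathbf W$. For each arc $e$ of the layer, the inequality

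$$\sum_{(i,t)\in\mathbf S_e}X_{it}\le1 \tag{14}$$

is valid for $\mathbf F$. A path is slack for (14) exactly when its arc in layer $k$ avoids $\mathbf S_e$. Every arc extends to a path by Proposition 8, so property 3 shows that (14) is tight at some path.

### 4.4. Lower Bound

**Theorem 2:** Let $n\ge12$ be divisible by 4 and let $T\ge3n^{12}$. The two instances of §4.1 have integer data at most $2n^{11}$. Every convex hull formulation of $\mathbf P^C$ has size at least

- $(n^2-7n)T$ for instance (a), which satisfies Assumptions 1 and 2;
- $(n^2-9n)T/4$ for instance (b), which satisfies Assumptions 1–3.

**Proof:** Apply Proposition 2 to $\mathbf F$, with all paths as points and one inequality (14) for each arc.

For an arc $e$, generate a random path through $e$. Extend $e$ forward in a fixed way. Extend it backward by repeatedly choosing an incoming arc uniformly at random. Give the pair formed by a path and inequality $e$ the probability that this procedure generates that path. Pairs of positive weight are slack by property 1, and $\Omega$ is the number of arcs.

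Fix a rectangle, and let $e_1,\dots,e_m$ be the arcs whose inequalities occur in its pairs of positive weight. By property 2, they lie in different layers. Number them by increasing layer.

A path generated from $e_l$ can belong to the rectangle only if its arcs in the corresponding earlier layers avoid $\mathbf S_{e_1},\dots,\mathbf S_{e_{l-1}}$. At each of these $l-1$ backward steps there are at least $\nu/2$ choices. By property 3, at most one is acceptable. Thus $e_l$ contributes weight at most $(2/\nu)^{l-1}$, and the rectangle has weight at most $(1-2/\nu)^{-1}$.

Since $T\ge n(n+1)\lambda$, we have $q\ge(1-3/n)\,T/((n+1)\lambda)$. By Propositions 2 and 8, the size is at least

$$\Big(1-\frac2\nu\Big)q\nu^2(n-1)\lambda\ \ge\ \Big(1-\frac2\nu\Big)\Big(1-\frac3n\Big)\Big(1-\frac2n\Big)\nu^2T\ \ge\ \Big(1-\frac2\nu-\frac5n\Big)\nu^2T.$$

Substituting $\nu=n$ and $\nu=n/2$ gives the two bounds. ■

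For other values of $n$, we add at most three tasks and fix their variables to zero on the face. This changes the bounds by $O(nT)$. Table 1 summarizes the results.

**Table 1.** Worst-case size of convex hull formulations. In each row, (F) has size at most $(n^2+2n)T+2$.

| Changeovers | Assumptions | Horizon | Lower bound |
|---|---|---|---|
| Times | 1–3 | $T\ge2^{n^2/2+3}$ | $n^2T/(6000\log_2n)$ |
| Times and costs | 1–3 | $T\ge3n^{12}$ | $n^2T/4-O(nT)$ |
| Times and costs | 1, 2 | $T\ge3n^{12}$ | $n^2T-O(nT)$ |

## 5. Remarks

### 5.1. Relaxations and Larger Models

The proof of Theorem 1 uses only that the formulation admits all schedules and implies inequalities (6). Therefore, for every valid linear relaxation below the stated size, some objective with 0/1 profits has integer optimum 1 and LP bound greater than 1. In particular, (SIIT) cannot in general be completed to the convex hull by adding $o(n^2T/\log n)$ inequalities, whatever variables are added with them.

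All runs in our schedules finish by time $T$, so the bounds also hold when this is required. They hold for the changeover hull of parallel units as well, because setting the variables of the other units to zero defines a face.

### 5.2. Magnitude of the Data

Theorem 1 uses exponentially large changeover times. By itself, it does not exclude formulations of size $O(nT\log T)$. The same block construction excludes them with very small data.

For infinitely many $h$, there is a bipartite graph $\mathbf E$ with $h$ nodes on each side, at least $h^{6/5}$ edges and no cycle shorter than 12 (Benson, 1966). In §3.2, take $\lambda=1$ and $\tau_i=3$. Let $\sigma_{ij}=1$ on $(\mathbf I^A\times\mathbf I^B)\setminus\mathbf E$, and $\sigma_{ij}=0$ elsewhere.

For a set $\mathbf S_e$ from Proposition 9, take $\alpha_i=0$ and $\beta_j=1$ for tasks in the set, and $\alpha_i=1$ and $\beta_j=0$ for the others. Condition (5) holds, and the missed transitions are the edges that avoid $\mathbf S_e$. Give weight one to the pair formed by $S(k,e)$ and the resulting inequality of block $k$. By property 2, each rectangle contains at most one such pair. The size is thus at least $h^{6/5}\lfloor T/8\rfloor$.

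### 5.3. Nonlinear Formulations

Under Assumption 2, the relation in (1) is a strict partial order on runs, and schedules are its chains. The graph of incompatible runs is therefore perfect. The stable set polytope of a perfect graph with $m$ nodes has an exact semidefinite formulation with one matrix of order $m+1$ (Grötschel et al., 1988). Hence $\mathbf P$ has one of order $nT+1$, and the bound of Theorem 1 does not carry over to the matrix order of semidefinite formulations.

## 6. Conclusions

We determined, up to a logarithmic factor, the worst-case number of inequalities per period needed to describe the convex hull of single-unit schedules with changeover times. It lies between $\Omega(n^2/\log n)$ and $O(n^2)$. With changeover costs it is $\Theta(n^2)$, already for polynomial data. If self-changeovers are also allowed, it is $n^2\pm O(n)$.

Two questions remain open for changeovers without costs: whether the logarithm can be removed, and whether a nearly quadratic bound holds with data polynomial in $n$. Our bounds concern exact descriptions in the worst case. They leave room for smaller formulations that are approximately tight or that exploit special changeover matrices.

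## Notation

| Symbol | Meaning |
|---|---|
| $i,j\in\mathbf I$; $t$; $k$ | Tasks; time point or offset; block, window or layer |
| $n$, $T$ | Numbers of tasks and periods |
| $\tau_i$, $\sigma_{ij}$, $\gamma_{ij}$ | Processing time, changeover time, changeover cost |
| $\lambda$ | Time scale of an instance |
| $\alpha_i$, $\beta_j$, $\theta$ | Thresholds in (6) and their parameter in (8) |
| $X_{it}$, $Z$ | Start variable, cost variable |
| $\mathbf P$, $\mathbf P^C$ | Convex hull without and with costs |

## Appendix 1: Proof of Proposition 2

Let $\mathbf Q$ be the feasible set of the formulation, with constraints $r=1,\dots,s$ as its inequalities. Choose a preimage in $\mathbf Q$ for each listed point. Each listed inequality is tight on a nonempty face of $\mathbf Q$.

For each $r$, take the listed points whose preimages satisfy constraint $r$ strictly, and the listed inequalities on whose faces constraint $r$ is always tight. None of these preimages lies in any of these faces, so their product is a rectangle.

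A nonempty face consists of the points of $\mathbf Q$ that are tight for every constraint tight on the whole face. For a slack pair, the preimage lies outside the face, so it satisfies one such constraint strictly. Thus the $s$ rectangles cover all slack pairs, and $\Omega\le s\omega$. ■

## Appendix 2: Proof of Proposition 3

Include each pair in $\mathbf E$ independently with probability $1/2$. By symmetry, $|\mathbf E|\ge h^2/2$ with probability at least $1/2$.

Let $m=\lceil10\log_2h\rceil+1$. Fix $m$ pairs $(i_l,j_l)$, no two of which share a task. For them to form a connected matching, $\mathbf E$ must contain $(i_l,j_{l'})$ or $(i_{l'},j_l)$ for every $l<l'$. These events are independent, and each has probability $3/4$. Since $(3/4)^5<1/4$, a connected matching with $m$ pairs exists with probability at most

$$\frac{h^{2m}}{m!}\Big(\frac34\Big)^{m(m-1)/2}\le\frac1{m!}\Big(h^2\Big(\frac34\Big)^{5\log_2h}\Big)^m\le\frac1{m!}<\frac12.$$

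Hence some $\mathbf E$ has at least $h^2/2$ pairs and no connected matching with $m$ pairs. Finally, $m-1\le10\log_2(2h)\le\mu$. ■

## Appendix 3: Proof of Proposition 7

Conditions of this type are used to exclude short cycles in quasi-cyclic codes (Fossorier, 2004). We first show that the left side of (11) is not identically zero as a linear form in the $\sigma_{ij}$.

The sequence $i_1,j_1,\dots,i_m,j_m$ is a closed walk in the complete bipartite graph on two copies of $\mathbf I$. It has length at most 10 and never reverses its previous step. The sign of each term records the direction in which an edge is traversed.

If all terms cancel, every edge of the walk is used at least twice, so there are at most five distinct edges. Every visited node meets at least two of them. Each side therefore has exactly two visited nodes, and the edges form a 4-cycle. A walk without reversals goes around this cycle in one direction, so no terms cancel. This is a contradiction.

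Now choose the $\sigma_{ij}$ independently and uniformly from their prescribed ranges, each of which has $\lambda$ elements. A nonzero linear form vanishes with probability at most $1/\lambda$. There are at most $n^4+n^6+n^8+n^{10}<\lambda$ forms, so some choice satisfies all of (11). ■
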